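# On the Loss of Superposition Coding in Multi-rate Sequential Data Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of data is sent over erasure links to receivers which decode it in order, each at its own rate. Superposition codes, which share time among codes of different rates, are known to be optimal for one transmitter but not for two. We determine asymptotically how much they can lose when all erasures are independent. If the transmitters know the data and each receiver hears at most $\kappa$ of them, then any achievable rates, divided by $\ln\kappa+O(\ln\ln\kappa)$, are achieved by superposition. The factor does not depend on the capacities, the rates, or the numbers of transmitters and receivers. For networks with relays, cycles and feedback from the relays, where the decoders know the erasure patterns at the relays, we obtain the factor $\ln D+O(\ln\ln D)$. Here $D$ is the number of transmitters plus the number of links into relays. An explicit XOR code shows that both factors are tight in the worst case, including the leading constant.

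## 1. Introduction

Suppose that a video $M_1,M_2,\dots$ is streamed from four transmitters, each sending one bit per unit time. Two viewers hear the transmitters $\{1,3,4\}$ and $\{2,3,4\}$, and want to play the video at rate 3. A third viewer hears only $\{1,2\}$. A *superposition code* divides the time of each transmitter among block erasure codes that move through the video at different rates. To satisfy the first two viewers, it must give all the time to rate 3. The third viewer then collects only two thirds of the symbols needed for each block.

There is a better code, a simplified form of [1, Example 17]. At time $n$, with $M_0=0$, the transmitters send
$$M_{3n-2},\qquad M_{3n-2}\oplus M_{n-1},\qquad M_{3n-1},\qquad M_{3n}.$$
The first two viewers have already decoded $M_{n-1}$, so they lose nothing. The third viewer adds its two bits and decodes at rate 1.

This problem, *multi-rate sequential data transmission*, was introduced by Li [1]. He proved that superposition is optimal for one transmitter, showed that it is not optimal for two, and solved some particular networks. He left open the cases of many transmitters and of general networks of interconnected nodes. We determine the achievable region in both cases up to a logarithmic factor, and show that this factor is the true worst-case loss of superposition. For independent erasures, and an explicit function $\Gamma(q)=\ln q+O(\ln\ln q)$, we prove the following.

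* In the model of [1], if each receiver hears at most $\kappa$ transmitters, superposition achieves any achievable rates divided by $\Gamma(\kappa)$ (Theorem 13). Thus the loss is bounded when $\kappa$ is bounded, however large the network is.
* In networks with relays, cycles and feedback from the relays, where decoders know the erasure patterns at the relays, the same holds with $\Gamma(D)$. Here $D$ counts the transmitters and the links into relays (Theorem 14).
* Some networks with $d$ transmitters, no relays and no random erasures have a loss of at least $\ln d-O(\ln\ln d)$ (Theorem 7).

The upper bounds cannot be obtained from the cut-set bound. For one transmitter and receivers of capacities $1,1/2,\dots,2^{1-L}$, that bound is already too large by the factor $(L+1)/2$ [1, Theorem 7]. Instead, we take an arbitrary code, possibly nonlinear, and compute time shares for a superposition code from its conditional entropies.

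The results also hold without the sequential constraint (Corollary 15). In that setting, superposition is optimal for priority encoding transmission [2] and symmetric multilevel diversity coding [3]. Exact regions for asymmetric problems are known for few encoders [4, 5, 7], and for two messages with few public receivers [6]. Gains from coding across layers in networks are studied in [8, 9]. We know of no earlier logarithmic bound on the gain in erasure networks that is independent of both the receivers and the range of the rates.

Sections 2 and 3 describe the model and the superposition codes. Section 4 gives the lower bound. Section 5 develops the tools, which are applied in Sections 6 and 7.

## 2. Formulation for General Networks

The message bits $M_1,M_2,\dots$ are independent and uniform. All nodes share a random variable $Q$ which is independent of the message. Entropies are in bits, and $M_1^m=(M_1,\dots,M_m)$.

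**Definition 1** (network). The nodes are *sources*, *relays* and *receivers*. There are $d$ transmitters, each located at a source or a relay, and every relay has at least one. The set of receivers may be infinite.

At time $n$, Transmitter $k$ sends a bit $X_{k,n}$. We call $(k,n)$ a *slot*. A relay or receiver $v$ obtains this bit with probability $c_{k,v}$, and otherwise obtains an erasure $e$. The erasures are independent over all $(k,n,v)$, and independent of the message and $Q$.

A pair $(k,v)$ with $c_{k,v}>0$ is a *link*. It is *internal* if $v$ is a relay. The *size* $D$ is $d$ plus the number of internal links. A network without relays is a *two-layer network*, and its *fan-in* is the largest number of links ending at one receiver.

**Definition 2** (code). Let $E_n$ be the erasure pattern of the internal links at time $n$. A transmitter at a source computes $X_{k,n}$ from $Q$, $E_1^{n-1}$ and the whole message. A transmitter at a relay computes it from $Q$, $E_1^{n-1}$ and the symbols received by that relay before time $n$. At time $N$, node $v$ computes estimates $\widetilde M_m$ from $Q$, $E_1^N$ and the symbols it has received.

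The transmitters thus have free feedback of the erasures at all relays. Our codes will not use it, but our converses allow it. Giving $E_1^N$ to the decoders is the usual assumption for erasure networks [10]. In a two-layer network $E_n$ is empty, and the model is that of [1].

**Definition 3** (achievable demand). A *demand* $r$ assigns a rate $r(v)\ge0$ to each relay and receiver. It is *achievable* if, for every $\epsilon>0$, there is a code under which every $v$ satisfies
$$\mathbb P\{\widetilde M_m\ne M_m\}\le\epsilon\quad\text{for all }m\le N(r(v)-\epsilon)\tag{2.1}$$
at all sufficiently large times $N$. It is *block achievable* if, for every $\epsilon>0$ and every finite set of nodes, some code satisfies (2.1) for those nodes at a single common time $N\ge1/\epsilon$.

Every achievable demand is block achievable. A rate-capacity function in [1] is a demand on the two-layer network with one receiver for each vector in $[0,1]^d$.

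**Definition 4** (cut). A *cut* of $v$ is a set $\Omega$ consisting of $v$ and any set of relays. A slot *crosses* $\Omega$ if its transmitter is located outside $\Omega$ and some node of $\Omega$ receives its bit. The probability of this event for a slot of Transmitter $k$ is denoted by $c_k(\Omega)$.

In a two-layer network the only cut of $v$ is $\{v\}$, and $c_k(\{v\})=c_{k,v}$.

## 3. Superposition Coding for General Networks

We combine the superposition codes of [1] with random linear network coding.

**Definition 5** (superposition code). The parameters are a block size $K$, a countable family of rates $\beta_i>0$, and shares $\tau_{k,i}\ge0$ with $\sum_i\tau_{k,i}\le1$. Each compact subinterval of $(0,\infty)$ contains only finitely many of the rates.

The message is cut into blocks of $K$ bits. Independently, each slot $(k,n)$ is assigned the index $i$ with probability $\tau_{k,i}$, and is then devoted to block $\lceil n\beta_i/K\rceil$. Unassigned slots are idle. A source sends a uniformly random linear combination of the bits of the block. A relay sends a uniformly random linear combination of the bits it has received in slots with the same index and the same block. All these choices are part of $Q$.

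Write
$$\rho_i(v)=\min_{\Omega}\sum_k c_k(\Omega)\tau_{k,i},$$
where the minimum is over the cuts of $v$. The *superposition region* is the set of demands for which some rates and shares satisfy
$$\sum_{i:\ \beta_i\ge r(v)}\frac{\rho_i(v)}{\beta_i}\ge1\quad\text{whenever }r(v)>0.\tag{3.1}$$

**Theorem 6.** *Every demand in the superposition region is achievable by superposition codes.*

*Proof.* We adapt the standard cut argument for random network codes; see [10, 11]. Fix $0<\epsilon<1$ and put $\xi=\epsilon/(2d)$. Use the given shares with the rates $\beta_i'=(1-\xi)\beta_i$. Choose a positive integer $R$ with $(1-d/R)(1+\xi/2)>1$.

Consider a node $v$ with $r=r(v)>\epsilon$, since the other nodes have nothing to decode. We have $\sum_i\rho_i(v)\le d$. Hence (3.1) gives $r\le d$, and the rates above $4d/\xi$ contribute at most $\xi/4$ to (3.1). The set $\mathcal I=\{i:r\le\beta_i\le4d/\xi\}$ therefore satisfies
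$$\sum_{i\in\mathcal I}\frac{\rho_i(v)}{\beta'_i}\ge\frac{1-\xi/4}{1-\xi}\ge1+\frac\xi2.\tag{3.2}$$
The sets $\mathcal I$ of all such nodes lie in one finite set, so the constants below do not depend on $v$.

Fix a block $j$. With index $i$ it is sent during the time interval $((j-1)K/\beta_i',\,jK/\beta_i']$. Divide this interval into $R$ equal rounds. For a given round and a given cut of $v$, count the slots of index $i$ which cross the cut. This count is a sum of independent indicators, with mean at least $K\rho_i(v)/(R\beta_i')-d$ and variance $O(K)$. By Chebyshev's inequality, with probability $1-O(K^{-1/3})$, it is at least
$$t_i=\frac{K\rho_i(v)}{R\beta_i'}-K^{2/3}$$
for every $i\in\mathcal I$, every round and every cut. Condition on slot assignments and erasures with this property.

The bits that $v$ receives about the block are a linear function of the block, and $v$ knows this function. We bound the probability that a fixed nonzero block value is mapped to zero.

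For a given index $i$, call a node *reached* if it is a source or has received a 1 in a slot of this index and block. A transmitter at a reached node sends a uniform bit, independent of the past. While $v$ is not reached, $v$ and the unreached relays form a cut. This cut stays unchanged through a round only if all crossing slots of index $i$ carry 0. Given the past, that has probability at most $2^{-t_i}$.

There are at most $d$ relays. So if $v$ is never reached, the cut is unchanged in at least $R-d$ rounds, which has probability at most $2^{R-(R-d)t_i}$. Different indices use independent coefficients. By the union bound and (3.2), the linear function fails to be injective with probability at most
$$2^K\prod_{i\in\mathcal I}2^{R-(R-d)t_i}\le2^{K-(1-d/R)(1+\xi/2)K+O(K^{2/3})}.$$
This tends to zero.

For large $K$, block $j$ is thus decoded by time $jK/((1-\xi)r)$ with error probability at most $\epsilon$. If $N\ge2K/\epsilon$ and $m\le N(r-\epsilon)$, then $m+K\le N(1-\xi)r$. Hence the block containing $M_m$ is decoded by time $N$. ∎

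In a two-layer network, put $g_k(\alpha)=\sum_{i:\beta_i\ge\alpha}\tau_{k,i}/\beta_i$. Then (3.1) becomes
$$\int_0^\infty g_k(\alpha)\,d\alpha\le1,\qquad\sum_kc_{k,v}\,g_k(\alpha)\ge1\quad\text{for }0<\alpha\le r(v).\tag{3.3}$$
This is the condition for superposition codes in [1, Theorem 12], with step functions $g_k$.

*Remark.* With finitely many nodes, we may round each $\beta_i$ down to a demanded rate and merge equal rates. This does not decrease the sums in (3.1). The largest multiple of a given demand in the superposition region is therefore found by a linear program.

## 4. Non-optimality of Superposition Codes

The *loss* of a network is the infimum of all $\gamma$ such that $r/\gamma$ lies in the superposition region for every achievable demand $r$.

**Theorem 7.** *For every sufficiently large $d$, there is a two-layer network with $d$ transmitters and all capacities in $\{0,1\}$ whose loss is at least $\ln d-O(\ln\ln d)$. More precisely, it has an achievable demand $r$ such that, for $\gamma$ below this bound, no nonnegative functions $g_k$ satisfy (3.3) for $r/\gamma$.*

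The code adds together streams of many rates, in such a way that each receiver can cancel all streams but its own. It uses Reed's decoding rule [12] and a family of sets with small intersections, as in [13]. Local decoding was used to obtain a coding gain in a different problem in [14].

*Proof.* Put $L=\lceil(\ln d)^2\rceil$, $b=\lceil2\log_2L\rceil$ and $t=4b$. A Hamming ball of radius $b$ in $\{0,1\}^t$ has at most $2^{tH(1/4)}\le2^{3.5b}$ words. We can therefore greedily choose $L\le2^{b/2}$ words $w_1,\dots,w_L$ at pairwise distance at least $b$. Define
$$T=\{1,\dots,t\}\times\{0,1\},\qquad T_i=\{(s,w_{i,s}):1\le s\le t\}.$$
Then $|T_i|=t$, and $|T_i\cap T_j|\le t-b$ for $i\ne j$. At most $L2^{t-b}\le2^t/L$ subsets of $T_i$ are contained in another $T_j$. So we can choose a family $\mathcal B_i$ of $u=\lceil(1-1/L)2^t\rceil$ subsets of $T_i$, none of which is contained in another $T_j$.

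*The network.* Let $p=\lfloor d/4^t\rfloor$. Since $4^t\le(2L^2)^8$, we have $\ln p=\ln d-O(\ln\ln d)$. Label $p4^t$ of the transmitters by the pairs $(a,x)\in\{1,\dots,p\}\times\{0,1\}^T$, and leave the others unused. Put $p_0=0$, and $p_i=\lfloor p^{i/L}\rfloor$ for $1\le i\le L$.

For each $i$, choose $\lfloor p/p_i\rfloor$ disjoint intervals of $p_i$ consecutive integers in $\{1,\dots,p\}$. There is one receiver of *level* $i$ for each such interval and each of the $2^t$ assignments to the coordinates outside $T_i$. It hears, without erasures, all $(a,x)$ such that $a$ is in the interval and $x$ agrees with the assignment. Its demand is $r_i=up_i$.

*The code.* At time $n$, for each $i$, label the bits $M_{(n-1)r_i+1},\dots,M_{nr_i}$ as $P_{i,a,B}$, where $a\in\mathbb Z/p_i\mathbb Z$ and $B\in\mathcal B_i$. Write $x^B=\prod_{s\in B}x_s$. Transmitter $(a,x)$ sends
$$\sum_{j=1}^L\ \sum_{B'\in\mathcal B_j}P_{j,\,a\bmod p_j,\,B'}\ x^{B'}\pmod2.$$

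Consider a receiver of level $i$, a value $a$ in its interval, and $B\in\mathcal B_i$. The receiver adds the bits of all the transmitters $(a,x)$ it hears for which $x$ vanishes on $T_i\setminus B$. The coordinates in $B$ are free in this sum, so the term $x^{B'}$ cancels unless $B\subseteq B'$. If $B\subseteq B'\in\mathcal B_j$, then $B\subseteq T_j$, which forces $j=i$. In that case $x^{B'}$ vanishes unless $B'=B$. The sum is therefore $P_{i,\,a\bmod p_i,\,B}$.

The interval contains every residue modulo $p_i$, so the receiver recovers all $r_i$ bits. Thus $r$ is achievable.

*Superposition.* Suppose that (3.3) holds for $r/\gamma$. Receivers of the same level hear disjoint sets of transmitters. Summing over the transmitters in use gives
$$\sum_kg_k(\alpha)\ge2^t\lfloor p/p_i\rfloor\quad\text{for }up_{i-1}/\gamma<\alpha\le up_i/\gamma.$$
The integral of the left side is at most $p4^t$. Hence
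$$\gamma\ge\frac u{2^t}\sum_{i=1}^L(p_i-p_{i-1})\Big(\frac1{p_i}-\frac1p\Big)\ge\Big(1-\frac1L\Big)\Big(\sum_{i=1}^L\frac{p_i-p_{i-1}}{p_i}-1\Big).$$
Every integer $j\in(p_{i-1},p_i]$ satisfies $p_i\le jp^{1/L}$. The last sum is therefore at least
$$p^{-1/L}\sum_{j=1}^p\frac1j\ge\ln p-\frac{(\ln p)^2}{L}\ge\ln p-1.$$
It follows that $\gamma\ge\ln p-3$. ∎

## 5. Some Useful Tools

Fix an integer $q\ge1$, which will be the bound on the fan-in in Section 6 and the size in Section 7. Put
$$\delta=\frac1{10+\ln q},\qquad\alpha_i=e^{\delta i}\ \ (i\in\mathbb Z),\qquad\lambda=e^{\delta(1-\delta)},\qquad W=\Big\lceil\log_\lambda\frac{4q}{\delta^4}\Big\rceil.$$
Then
$$\lambda^W\ge4q/\delta^4,\qquad\delta\alpha_{i+W}\ge\alpha_i.\tag{5.1}$$
Let $J$ be an integer random variable with $\mathbb P\{J>W+j\}=\lambda^{-j}$ for $j\ge0$. Define
$$\mu=\mathbb E[J]=W+\frac1{1-\lambda^{-1}},\qquad\Gamma(q)=\frac{\delta(1+\delta)\mu}{1-2\delta\ln(e/\delta)}.$$
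The denominator is positive because $\delta\le1/10$. Using $1/(1-e^{-x})\le1+1/x$, we get
$$\ln q\le\delta\mu\le\frac{\ln(4eq/\delta^4)}{1-\delta}+2\delta.$$
Hence $\Gamma(q)=\ln q+O(\ln\ln q)$ as $q\to\infty$.

If $(A_i)_{i\in\mathbb Z}$ is a nonincreasing sequence in $[0,1]$, then $\sum_i(A_i-A_{i+j})\le j$ for each $j\ge0$, by telescoping. Averaging over $J$ gives
$$\sum_i\big(A_i-\mathbb E[A_{i+J}]\big)\le\mu.\tag{5.2}$$

We first describe what has to be extracted from an arbitrary code.

**Definition 8** (allocation). An *allocation* is an array $h_{k,i}\ge0$ with $\sum_{i\in\mathbb Z}h_{k,i}\le(1+\delta)\mu$ for every $k$. Given a demand $r$, it *supports* node $v$ *with error* $\zeta$ if, for every cut $\Omega$ of $v$ and every $i$,
$$\sum_kc_k(\Omega)h_{k,i}\ge\min(r(v),\alpha_i)-2\delta\alpha_i-\zeta.\tag{5.3}$$

**Lemma 9.** *Suppose that, for every $\zeta>0$ and every finite set of nodes, some allocation supports those nodes with error $\zeta$. Then one allocation supports all nodes with error $0$, and $r/\Gamma(q)$ lies in the superposition region.*

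*Proof.* The allocations form a compact set in the product topology, and each condition (5.3) is closed. The first claim follows from the finite intersection property.

Take $\tau_{k,i}=h_{k,i}/((1+\delta)\mu)$ and $\beta_i=\alpha_i/\Gamma(q)$. Let $r=r(v)>0$. By (5.3), the sum in (3.1) for the rate $r/\Gamma(q)$ is at least
$$\frac{\Gamma(q)}{(1+\delta)\mu}\sum_{i:\ \alpha_i\ge r}\Big(\frac r{\alpha_i}-2\delta\Big)_+ .$$
The smallest $\alpha_i\ge r$ is less than $e^\delta r$. The last sum is therefore at least
$$\sum_{j\ge1}(e^{-\delta j}-2\delta)_+\ge\frac1\delta\int_\delta^{\ln(1/(2\delta))}(e^{-x}-2\delta)\,dx\ge\frac{1-3\delta-2\delta\ln\frac1{2\delta}}{\delta}\ge\frac{1-2\delta\ln(e/\delta)}\delta.$$
By the definition of $\Gamma(q)$, condition (3.1) holds. ∎

The next lemma is the only place where the decoding requirement is used.

**Lemma 10.** *Let $r$ be block achievable, let $\mathcal F$ be a finite set of nodes, and let $\zeta>0$. There are a code and a time $N$ with the following property. Suppose that $V$ takes finitely many values, $G$ is independent of the message, and the estimates of some $v\in\mathcal F$ at time $N$ are functions of $(V,G)$. Then, for $0<\alpha'\le\alpha$,*
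$$\frac1NH\big(V\,|\,G,M_1^{\lfloor N\alpha'\rfloor}\big)-\frac1NH\big(V\,|\,G,M_1^{\lfloor N\alpha\rfloor}\big)\ge\min(r(v),\alpha)-\alpha'-\zeta.$$

*Proof.* Choose $0<\epsilon\le1/2$ with $2\epsilon+H(\epsilon)\max_{v\in\mathcal F}r(v)\le\zeta$, and take the code and $N$ from Definition 3. By the chain rule, the left side equals
$$\frac1N\sum_{N\alpha'<m\le N\alpha}I(M_m;V\,|\,G,M_1^{m-1}).$$
By Fano's inequality, each term with $m\le N(r(v)-\epsilon)$ is at least $1-H(\epsilon)$. The number of such terms is at least $N(\min(r(v),\alpha)-\alpha'-2\epsilon)$ and at most $Nr(v)$. The other terms are nonnegative. ∎

The converses in [1, 2] follow the conditional entropy per received symbol along the receivers, from the weakest to the strongest. With several transmitters, the receivers have no such order. We will use artificial observers instead, which sample the transmitted bits at increasing rates $\sigma_i$. These rates must be small enough that adding the samples to a real receiver changes little. They must also be large enough that receivers with capacity above $\sigma_{i+W}$ are cheap to serve directly. The following lemma meets both needs.

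**Lemma 11.** *Let $a:(0,\infty)^2\to[0,1]$ be nonincreasing in both arguments, and let $I$ be an integer. There are numbers $\sigma_i>0$, with $\sigma_{i+1}\ge\lambda\sigma_i$ for all $i\in\mathbb Z$, such that*
$$A_i=a(\sigma_i,\delta\alpha_i),\qquad\Delta_i=A_i-\mathbb E[A_{i+J}]$$
*satisfy*
$$q\sigma_i\Delta_i\le\delta\alpha_i\quad(i\le I),\qquad\qquad\sum_{i\le I}\frac{2\alpha_i}{\sigma_{i+W}}\le\delta\mu.\tag{5.4}$$

*Proof.* Set $\sigma_i=\alpha_i$ for $i>I$. For $i=I,I-1,\dots$ in turn, let $\sigma_i$ be the largest number $\sigma=\lambda^{-j}\sigma_{i+1}$, with $j$ a positive integer, such that
$$q\sigma\big(a(\sigma,\delta\alpha_i)-\mathbb E[A_{i+J}]\big)\le\delta\alpha_i.$$
The expectation involves only terms already defined. The bracket is at most 1, so such a number exists. This gives the first part of (5.4). The sequence $A_i$ is nonincreasing, so $\Delta_i\ge0$.

Put $p_i=\alpha_i/\sigma_i$. If $j=1$ was chosen, then $p_i=e^{-\delta^2}p_{i+1}$. Otherwise the candidate $\lambda\sigma_i$ was rejected. Since $a(\lambda\sigma_i,\delta\alpha_i)\le A_i$, this implies $q\lambda\sigma_i\Delta_i>\delta\alpha_i$. In both cases,
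$$p_i\le e^{-\delta^2}p_{i+1}+\lambda q\Delta_i/\delta.$$
Sum over $i_0\le i\le I$, and use $p_{I+1}=1$, (5.2) and $\delta\le1/10$. We obtain
$$\sum_{i=i_0}^Ip_i\le\frac{1+\lambda q\mu/\delta}{1-e^{-\delta^2}}\le\frac{2q\mu}{\delta^3}.$$
Let $i_0\to-\infty$. Since $\alpha_i/\sigma_{i+W}\le\lambda^{-W}p_i$, the second part of (5.4) follows from (5.1). ∎

The last lemma bounds the joint entropy of samples from several transmitters from below, using only quantities that belong to single transmitters. It is what removes the dependence on $d$ in Section 6. The proof uses the connection between separately concave functions and martingales; compare [15]. We write $\mathbf e_k$ for the $k$-th unit vector.

**Lemma 12.** *Let $S$ be a finite set, and let $f:[0,\infty)^S\to[0,\infty)$ be concave in each coordinate separately. Put $\psi_k(s)=f(s\mathbf e_k)/s$. For $k\in S$, let $y_k>0$ and $0<s_{k,0}\le s_{k,1}\le\cdots$. Suppose that a nonnegative integer random variable $J'$ satisfies*
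$$\sum_{k\in S}\frac{y_k}{s_{k,j}}\le\mathbb P\{J'>j\}\quad\text{for all }j\ge0.$$
*Then*
$$f(\mathbf y)\ge\sum_{k\in S}y_k\,\mathbb E[\psi_k(s_{k,J'})].$$

*Proof.* The hypothesis implies $y_k\le s_{k,0}$. Let $U_k$ be independent and uniform on $[0,1]$. Define random vectors $\mathbf Z_j$ by
$$Z_{k,j}=s_{k,j}\,\mathbf 1\{U_k\le y_k/s_{k,j}\}.$$
A coordinate which becomes zero stays zero.

The coordinates of $\mathbf Z_0$ are independent, and its mean is $\mathbf y$. Given $\mathbf Z_0,\dots,\mathbf Z_j$, the coordinates of $\mathbf Z_{j+1}$ are independent, and its mean is $\mathbf Z_j$. Apply Jensen's inequality to one coordinate at a time. It shows that $f(\mathbf Z_j)$ is a nonnegative supermartingale with $\mathbb E[f(\mathbf Z_0)]\le f(\mathbf y)$.

Let $T$ be the first $j$ at which $\mathbf Z_j$ has at most one nonzero coordinate. Let $T_k$ be the first $j$ at which all coordinates other than $k$ are zero. Then $T_k$ is independent of $U_k$, and the union bound gives
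$$\mathbb P\{T_k>j\}\le\sum_{l\ne k}\frac{y_l}{s_{l,j}}\le\mathbb P\{J'>j\}.\tag{5.5}$$
In particular, $T\le T_k<\infty$ almost surely.

On the event $\{T_k=j,\ Z_{k,j}\ne0\}$, we have $T=j$ and $\mathbf Z_T=s_{k,j}\mathbf e_k$. These events are disjoint for different $(k,j)$. Optional stopping gives
$$f(\mathbf y)\ge\mathbb E[f(\mathbf Z_T)]\ge\sum_{k,j}\mathbb P\{T_k=j\}\frac{y_k}{s_{k,j}}f(s_{k,j}\mathbf e_k)=\sum_ky_k\,\mathbb E[\psi_k(s_{k,T_k})].$$
Each $\psi_k$ is nonincreasing, by concavity and $f(0)\ge0$. By (5.5), replacing $T_k$ with $J'$ cannot increase the right side. ∎

## 6. Two-Layer Networks

**Theorem 13.** *Consider a two-layer network with fan-in at most $\kappa$, where $\kappa\ge1$. If $r$ is achievable, or only block achievable, then $r/\Gamma(\kappa)$ lies in the superposition region.*

*Proof.* Take $q=\kappa$. Fix a finite set $\mathcal F$ of receivers and $\zeta>0$. By Lemma 9, it suffices to find an allocation which supports $\mathcal F$ with error $\zeta$. Take the code and $N$ from Lemma 10. Choose $I$ with $2\delta\alpha_I\ge\max_{v\in\mathcal F}r(v)$. For $i>I$, condition (5.3) is automatic, and we set $h_{k,i}=0$.

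*The entropy function.* For $\mathbf y\in[0,\infty)^d$, let $Y_{\mathbf y}$ be the symbols obtained up to time $N$ by a receiver with capacities $\min(y_k,1)$. Let $E_{\mathbf y}$ be its erasure pattern. Define
$$f(\mathbf y,\alpha)=\frac1NH\big(Y_{\mathbf y}\,|\,Q,E_{\mathbf y},M_1^{\lfloor N\alpha\rfloor}\big),\qquad\psi_k(s,\alpha)=\frac{f(s\mathbf e_k,\alpha)}s.$$

The function $f$ is concave in each $y_k$. This is a standard property of multilinear extensions [16]. To see it, give each slot its own reception probability. The erasures are independent of the message and $Q$, so the conditional entropy is multilinear in these probabilities. Its first derivatives are averages of conditional entropies, and are nonnegative. Its mixed second derivatives are averages of negated conditional mutual informations, and are nonpositive. Hence $f$ is nondecreasing and concave in $y_k$ on $[0,1]$. It is constant for $y_k\ge1$, so it is concave on $[0,\infty)$.

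It follows that $\psi_k$ is nonincreasing in $s$. It is also nonincreasing in $\alpha$, and takes values in $[0,1]$. Subadditivity of entropy gives
$$f(\mathbf y,\alpha)\le\sum_{k:\,y_k>0}y_k\psi_k(y_k,\alpha).\tag{6.1}$$

*The allocation.* Apply Lemma 11 to each $\psi_k$ separately, and call the resulting sequences $\sigma_{k,i}$, $A_{k,i}$ and $\Delta_{k,i}$. For $i\le I$, put
$$h_{k,i}=\Delta_{k,i}+\frac{2\alpha_i}{\sigma_{k,i+W}}.$$
By (5.2) and (5.4), $\sum_ih_{k,i}\le(1+\delta)\mu$. So $h$ is an allocation.

*Verification of (5.3).* Fix $v\in\mathcal F$ and $i\le I$. Write $c_k=c_{k,v}$ and $S=\{k:c_k>0\}$, so that $|S|\le\kappa$. If $\sum_kc_k/\sigma_{k,i+W}\ge1/2$, then $\sum_kc_kh_{k,i}\ge\alpha_i$ and we are done.

Otherwise, put $y_k=c_k+\sigma_{k,i}$ for $k\in S$, and $y_k=0$ for $k\notin S$. For $j\ge0$, (5.1) gives
$$\sum_{k\in S}\frac{y_k}{\sigma_{k,i+W+j}}\le\lambda^{-j}\Big(\frac12+\kappa\lambda^{-W}\Big)\le\lambda^{-j}=\mathbb P\{J-W>j\}.$$
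Apply Lemma 12 to $f(\cdot,\alpha_i)$, with $s_{k,j}=\sigma_{k,i+W+j}$ and $J'=J-W$. Since $\alpha_i\le\delta\alpha_{i+J}$, we get
$$f(\mathbf y,\alpha_i)\ge\sum_{k\in S}y_k\,\mathbb E[\psi_k(\sigma_{k,i+J},\alpha_i)]\ge\sum_{k\in S}y_k\,\mathbb E[A_{k,i+J}].\tag{6.2}$$
Since $y_k\ge\sigma_{k,i}$ on $S$, (6.1) gives
$$f(\mathbf y,\delta\alpha_i)\le\sum_{k\in S}y_kA_{k,i}.\tag{6.3}$$

The symbols of $v$ can be generated from $Y_{\mathbf y}$ by further independent erasures. So Lemma 10 applies with $V=Y_{\mathbf y}$, and with $G$ consisting of $Q$, $E_{\mathbf y}$ and these further erasures. Together with (6.2) and (6.3), it yields
$$\begin{aligned}\min(r(v),\alpha_i)-\delta\alpha_i-\zeta&\le f(\mathbf y,\delta\alpha_i)-f(\mathbf y,\alpha_i)\\&\le\sum_{k\in S}c_k\Delta_{k,i}+\sum_{k\in S}\sigma_{k,i}\Delta_{k,i}\\&\le\sum_kc_kh_{k,i}+\delta\alpha_i.\end{aligned}$$
The last step uses $|S|\le\kappa$ and (5.4). This is (5.3). ∎

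*Remark.* The theorem fails if the erasures on the links of one receiver may be correlated. Label $d=2^L$ transmitters by $x\in\{0,1\}^L$. For each pair that differs only in coordinate $i$, introduce a receiver. At each time it obtains both bits with probability $c_i=2^{i-L}$, and otherwise obtains neither.

Let $P_{i,n}$ be the output of a single-transmitter code for rate $c_i$ and capacity $c_i$. Let Transmitter $x$ send $\sum_ix_iP_{i,n}$ modulo 2. By adding its two bits, each receiver of the $i$-th kind achieves the rate $c_i$.

For these rates divided by $\gamma$, condition (3.3) requires $\sum_kg_k(\alpha)\ge d/(2c_i)$ on $(c_i/(2\gamma),\,c_i/\gamma]$. Integrating gives $\gamma\ge L/4$. The loss is therefore unbounded although the fan-in is 2.

## 7. Networks with Relays and Feedback

When there are relays, the transmitted bits depend on earlier erasures, and the proof of concavity above no longer applies. We use instead a chain rule in the order of time, together with a nested family of observers. Nested observers also appear in converses for broadcast erasure channels with feedback [17].

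**Theorem 14.** *Consider any network of size $D$, with codes as in Definition 2. If $r$ is achievable, or only block achievable, then $r/\Gamma(D)$ lies in the superposition region.*

*Proof.* Take $q=D$. Fix a finite set $\mathcal F$ of nodes and $\zeta>0$. Choose the code, $N$ and $I$ as in the proof of Theorem 13, and set $h_{k,i}=0$ for $i>I$. Let $\ell_k$ be the number of internal links leaving Transmitter $k$, so that $\sum_k(1+\ell_k)=D$.

*Views.* Order the slots $t=(k,n)$ with $n\le N$, first by $n$ and then by $k$. Attach to each slot a new independent variable $U_t$, uniform on $[0,1]$. Let $G_t$ consist of $U_t$ and the erasure indicators of slot $t$ on the internal links. Let $G$ consist of $Q$ and all the $G_t$. By Definition 2, the bits $X_{\le t}$ are functions of the message, $Q$ and $G_{<t}$.

A *view* $V$ is specified by sets $\mathcal A_1,\dots,\mathcal A_d$. For a slot $t$ of Transmitter $k$, we put $V_t=X_t$ if $G_t\in\mathcal A_k$, and $V_t=e$ otherwise. Let $y_k(V)=\mathbb P\{G_t\in\mathcal A_k\}$, and define
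$$a_k(V,\alpha)=\frac1N\sum_{t=(k,n),\ n\le N}H\big(X_t\,|\,V_{<t},Q,G_{<t},M_1^{\lfloor N\alpha\rfloor}\big)\in[0,1].$$
The variables $G_{\ge t}$ are independent of the message, $Q$ and $G_{<t}$, which together determine $X_t$ and $V_{<t}$. The chain rule therefore gives
$$\frac1NH\big(V\,|\,G,M_1^{\lfloor N\alpha\rfloor}\big)=\sum_ky_k(V)\,a_k(V,\alpha).\tag{7.1}$$

Write $V\subseteq V'$ if $\mathcal A_k\subseteq\mathcal A'_k$ for all $k$. In that case $V_{<t}$ is a function of $(V'_{<t},G_{<t})$, so
$$a_k(V,\alpha)\ge a_k(V',\alpha).\tag{7.2}$$

For $s>0$, let $Z_s$ be the view which shows slot $t$ if $U_t\le s$, or if its bit is received over an internal link of capacity at most $s$. These views increase with $s$, and $y_k(Z_s)\le(1+\ell_k)s$.

*The allocation.* Apply Lemma 11 to
$$a(s,\alpha)=\frac1D\sum_k(1+\ell_k)\,a_k(Z_s,\alpha),$$
obtaining a single sequence $\sigma_i$. Put
$$A_{k,i}=a_k(Z_{\sigma_i},\delta\alpha_i),\qquad\Delta_{k,i}=A_{k,i}-\mathbb E[A_{k,i+J}].$$
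For $i\le I$, let $h_{k,i}=\Delta_{k,i}+2\alpha_i/\sigma_{i+W}$. Each sequence $A_{k,i}$ is nonincreasing in $i$, so $h$ is an allocation by (5.2) and (5.4). The first part of (5.4) reads
$$\sigma_i\sum_k(1+\ell_k)\Delta_{k,i}\le\delta\alpha_i\quad(i\le I).\tag{7.3}$$

*Verification of (5.3).* Fix $v\in\mathcal F$, a cut $\Omega$ of $v$, and $i\le I$. If some $c_k(\Omega)$ exceeds $\sigma_{i+W}$, then $\sum_kc_k(\Omega)h_{k,i}\ge\alpha_i$ and we are done. So assume that $c_k(\Omega)\le\sigma_{i+W}$ for all $k$.

If $v$ is a receiver, its erasures do not affect any transmitter. We may therefore assume that it obtains slot $t=(k,n)$ exactly when $U_t\le c_{k,v}$. Whether slot $t$ crosses $\Omega$ is then determined by $G_t$. The same is true when $v$ is a relay.

Let $V$ be the view which shows the slots crossing $\Omega$ and the slots shown by $Z_{\sigma_i}$. Every link entering $\Omega$ from outside has capacity at most $\sigma_{i+W}$. Hence
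$$Z_{\sigma_i}\subseteq V\subseteq Z_{\sigma_{i+W}},\qquad y_k(V)\le c_k(\Omega)+(1+\ell_k)\sigma_i.$$
By (7.2), (5.1) and $J>W$,
$$a_k(V,\delta\alpha_i)\le A_{k,i},\qquad a_k(V,\alpha_i)\ge A_{k,i+W}\ge\mathbb E[A_{k,i+J}].$$

The cut contains no source. By induction on time, all symbols sent or received by nodes of $\Omega$ are functions of $(V,G)$. So are the estimates of $v$. Lemma 10, (7.1) and (7.3) now give
$$\begin{aligned}\min(r(v),\alpha_i)-\delta\alpha_i-\zeta&\le\sum_ky_k(V)\big(a_k(V,\delta\alpha_i)-a_k(V,\alpha_i)\big)\\&\le\sum_k\big(c_k(\Omega)+(1+\ell_k)\sigma_i\big)\Delta_{k,i}\\&\le\sum_kc_k(\Omega)h_{k,i}+\delta\alpha_i.\end{aligned}$$
This is (5.3), and Lemma 9 completes the proof. ∎

We finally turn to the problem without the sequential constraint. There the usual scheme cuts the message into layers and multicasts each layer separately. Partition $(0,\infty)$ into bounded intervals $(R_{i-1},R_i]$. Layer $i$ consists of the bits $M_m$ with $NR_{i-1}<m\le NR_i$, and receives the shares $\tau_{k,i}$. The min-cut condition for these multicasts [10, 11] is
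$$\rho_i(v)\ge R_i-R_{i-1}\quad\text{whenever }r(v)>R_{i-1}.$$
Call the set of demands for which it can be met the *layered region*.

**Corollary 15.** *Theorems 7, 13 and 14 remain true with the layered region in place of the superposition region.*

*Proof.* For Theorems 13 and 14, take the shares from Lemma 9 and put $R_i=\alpha_i/\Gamma(q)$. If $r(v)/\Gamma(q)>R_{i-1}$, then $\min(r(v),\alpha_i)\ge e^{-\delta}\alpha_i$. So (5.3) with error 0 gives
$$\rho_i(v)\ge\frac{(1-3\delta)\alpha_i}{(1+\delta)\mu}\ge\frac{\delta\alpha_i}{\Gamma(q)}\ge R_i-R_{i-1}.$$
For Theorem 7, a demand in the layered region satisfies (3.3) with $g_k=\tau_{k,i}/(R_i-R_{i-1})$ on $(R_{i-1},R_i]$. ∎

## 8. Conclusion and Discussions

The network of Theorem 7 has size $d$ and fan-in at most $d$. Combining it with Theorems 13 and 14, the worst-case loss of superposition under independent erasures is
$$\ln q+O(\ln\ln q).$$
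This holds over two-layer networks with $q$ transmitters, over two-layer networks with fan-in at most $q$, and over general networks of size at most $q$ in the model of Section 2. By Corollary 15, the same expression is the largest gain from coding across layers in the block versions of these problems. These include asymmetric multilevel diversity coding and multi-resolution multicast.

For a streaming system without relays, the guarantee depends only on how many transmitters one viewer listens to. Adding servers or viewers does not weaken it. With relays, a code that ignores feedback and never mixes blocks remains within a logarithmic factor of every code that does both.

We have not optimized $\Gamma(q)$ for small $q$. For example, $\Gamma(1)$ is about 42, while superposition is optimal for one transmitter [1]. The exact worst-case loss for fan-in 2 is not determined here, nor is the second-order term for large $q$. It would also be useful to know whether the size in Theorem 14 can be replaced by a local quantity, such as the largest number of links entering a cut.
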